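\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pri}{\pi_{\rm prior}}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{\bf Optimal Rates for Approximate Operator Inversion When Fixed Effects Cannot Be Consistently Estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
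We consider average effects in random-coefficient binary choice panels where the information on a unit's coefficients need not grow with $T$. Beyhum, Dhaene, Pakel and Weidner (2026) propose approximate operator inversion (AOI) for this setting. Their exponential bias rate is derived in a model without covariates, and their limit theory gives no upper bound on the variance. We bound both bias and variance. With a random intercept and slope, the bias is exponentially small in the number of periods in which the covariate differs from its most frequent value, however small the differences are. Stopping the AOI iteration after $n$ steps attains the minimax risk for logit and probit predicted probabilities, including the constant in the exponent. With bounded information and $T$ at least a large multiple of $\log n$, the logit risk is $\exp\{-(c+o(1))\log n/\log\log n\}$ for an explicit $c$. For probit, root-$n$ estimation and inference are possible if the Cram\'er--Rao bound for the target index is below one, and impossible if it is above one.
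\end{abstract}

\noindent{\bf Keywords:} Panel data, random coefficients, average effects, weak variation, minimax risk

\smallskip
\noindent{\bf JEL classification code:} C14, C23, C25

\section{Introduction}

Panels of binary outcomes are often analyzed with unit-specific coefficients $A_i$ whose distribution given the covariates $X_i$ is unknown. The parameter of interest is then an average effect $\mu_0=\E[\mu(X_i,A_i)]$. \citet{BDPW}, henceforth BDPW, distinguish three regimes for a panel with $n$ units and $T$ periods.
\begin{enumerate}[(A)]
\item {\bf Fixed $T$.} The average effect is usually only partially identified.
\item {\bf Growing $T$ and growing information.} Each $A_i$ can be estimated, and the bias of the plug-in estimator can be corrected.
\item {\bf Growing $T$ and bounded information.} The covariates vary too little for $A_i$ to be consistently estimable.
\end{enumerate}
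Their AOI estimator is designed to work in both (B) and (C). Their Theorem 1 writes its bias as an inner product of two approximation errors. These errors are shown to decay exponentially in a binomial model without covariates. For regime (C), BDPW obtain a bias of order $e^{-c\sqrt T}$ for a different estimator in one logit design. Their Theorem 2 gives asymptotic normality after division by a standard deviation $\sigma_T$, for which no upper bound is available. It is therefore not known how accurately $\mu_0$ can be estimated in regime (C).

We answer this question and strengthen both theorems. Let $\lambda$ be the smallest eigenvalue of $\sum_tX_{it}X_{it}'$, and let
\[
\kappa_n=\frac{\log n}{\log(e+\lambda^{-1}\log n)} .
\]
For the last three results below, suppose that the effective number of periods is at least a large multiple of $\log n$.

First, in the random-coefficient model of BDPW, the bias of AOI decays exponentially with no lower bound on the size of the covariate variation. In their regime (C) design this improves $e^{-c\sqrt T}$ to $e^{-cT}$.

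Second, AOI stopped after $n$ iterations has root mean squared error $O(e^{-c\kappa_n})$. This holds for any analytic link, any analytic effect and any fixed number of random coefficients. When $\lambda$ exceeds a multiple of $\log n$, the estimator is asymptotically equivalent to the infeasible average of $\mu(X_i,A_i)$.

Third, this rate is optimal for logit, and we find the constant in the exponent. No estimator converges at a polynomial rate in regime (C). Moreover, $\sigma_T$ grows like $e^{cT\log T}$ or faster, so the confidence intervals based on unregularized AOI widen without bound.

Fourth, probit behaves differently. There is a finite level of information above which root-$n$ inference is possible although $A_i$ cannot be consistently estimated. We determine this level, and the minimax rate below it.

The main tool is an integral formula that turns an analytic function of $A_i$ into a nearly unbiased statistic with controlled variance. It does not need identically distributed periods or a consistent estimator of $A_i$.

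\paragraph{Related literature.}
The closest work is BDPW, which extends the iteration of \citet{DW} and the functional differencing of \citet{Bon}. Corrections of fixed order, such as those of \citet{HN} and \citet{BJW}, concern regime (B). \citet{CFHN} and \citet{DDL} obtain exponentially shrinking identified sets in particular models. Small within-unit variation is studied for linear random-coefficient specifications by \citet{GP} and \citet{CDGHN}. \citet{Esc} gives smoothness conditions that are necessary for regular identification of functionals of unobserved heterogeneity.

Regime (C) resembles Gaussian deconvolution, for which linear functionals are studied by \citet{BC}. With Gaussian noise it is classical that unbiased estimation requires an entire function \citep{Stef}. This is the origin of the difference between logit and probit. Our task is to obtain sharp results from finitely many binary outcomes with different distributions and unknown index levels.

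Several of our devices are borrowed. Lemma~\ref{lem:oracle} is the usual spectral analysis of Landweber iteration \citep{EHN}. Polynomial approximation combined with moment-matching lower bounds goes back to \citet{LNS} and \citet{CL}; see also \citet{PW}. The integral formula is inspired by the local Bergman reproducing formulas of \citet{BBS}. We use none of their results.

\paragraph{Roadmap.}
Section~\ref{sec:setup} gives the model and a running example, and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} contains the results on bias, risk and inference. Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Setup and motivating example}\label{sec:setup}

\subsection{Model and average effects}

The vectors $(Y_i,X_i,A_i)$, $i=1,\dots,n$, are i.i.d., and $A_i\in\cA\subset\mathbb R^d$ is unobserved. Given $X=x=(x_1,\dots,x_T)$ and $A=\alpha$, the outcome $Y\in\{0,1\}^T$ has probabilities
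\[
f(y\,|\,x,\alpha)=\prod_{t=1}^TF(x_t'\alpha)^{y_t}\{1-F(x_t'\alpha)\}^{1-y_t}.
\]
The target is $\mu_0=\E[\mu(X,A)]$. Both $T$ and the distribution of $(X,A)$ may depend on $n$.

\begin{assumption}\label{as:model}
(i) $\cA=\prod_{j=1}^d[-\bar a_j,\bar a_j]$ with $\bar a_j>0$. (ii) The $x_t$ lie in a fixed bounded set. (iii) $F$ is a known real-analytic distribution function with $F'>0$. (iv) For some $r_0>0$, the known function $\mu(x,\cdot)$ extends holomorphically to the complex $r_0$-neighborhood of $\cA$, with a bound that is uniform in $x$ and $T$.
\end{assumption}

This assumption is maintained throughout. It covers predicted probabilities, treatment effects and marginal effects in logit and probit models. Let $\pri$ be the uniform density on $\cA$, fix $B>1$, and let $\mathcal P$ be the class of conditional densities of $A$ with $\pi_0(\alpha\,|\,x)\le B\pri$. The minimax risk is
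\[
\cR_n=\inf_{\widetilde\mu}\sup_{\pi_0\in\mathcal P}\{\E(\widetilde\mu-\mu_0)^2\}^{1/2},
\]
where the infimum is over all estimators, including those that use the distribution of $X$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $T$, $x$ or $\pi_0$.

Let $J(x)=\sum_tx_tx_t'$. When $J(x)$ is nonsingular, put
\[
\lambda(x)=\lambda_{\min}(J(x)),\qquad
\tau(x)=\frac1{\max_tx_t'J(x)^{-1}x_t},\qquad
\kappa(s,\lambda)=\frac{s}{\log(e+s/\lambda)}.
\]
The number $\lambda(x)$ measures information, because the Fisher information
\[
\cI(x,\alpha)=\sum_th(x_t'\alpha)x_tx_t',\qquad h=\frac{F'^2}{F(1-F)},
\]
lies between $cJ(x)$ and $CJ(x)$. The inverse leverage $\tau(x)$ is an effective number of periods. It is unchanged when a covariate is rescaled.

\subsection{Two-block design}\label{sec:block}

The example of BDPW has $x_t=(1,0)'$ for $t\le T/2$ and $x_t=(1,c_T)'$ for $t>T/2$. The effect is $\mu(x,\alpha)=F(x_*'\alpha)$ with $x_*=(1,1)'$. We take $0<c_T\le1/2$. Then $\tau=T/2$ and $\lambda\asymp Tc_T^2$. Their leading case of regime (C) is $c_T=T^{-1/2}$.

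\section{The stopped AOI estimator}\label{sec:est}

Fix $x$ and suppress it. Let $p_{\rm prior}(y)=\int f(y\,|\,\alpha)\pri\,\dd\alpha$, and define
\[
K:L^2(p_{\rm prior})\to L^2(\pri),\qquad (Kw)(\alpha)=\sum_yw(y)f(y\,|\,\alpha).
\]
We write $\|\cdot\|$ for the norms of both spaces. The operator $K$ is a contraction, and its adjoint $K^*$ takes posterior means. The $q$-th AOI iterate of BDPW and the associated estimator are
\[
w^{(q)}=\sum_{j=0}^q(I-K^*K)^jK^*\mu,\qquad
\widehat\mu^{(q)}=\frac1n\sum_{i=1}^nw^{(q)}(Y_i,X_i).
\]
Their estimator uses $w^{(\infty)}=\lim_qw^{(q)}$. We take $q=n$ and write
\[
\cE_n=\sup_{\pi_0\in\mathcal P}\{\E(\widehat\mu^{(n)}-\mu_0)^2\}^{1/2}.
\]
This choice uses no knowledge of $B$ or of the regime. Clearly $\cR_n\le\cE_n$.

\begin{lemma}\label{lem:oracle}
For $0\le q\le\infty$, let $\Delta_q(x)=\inf_w\{\|\mu-Kw\|+\|w\|/\sqrt{q+1}\}$. Then $\|\mu-Kw^{(q)}\|\le\Delta_q(x)$. For finite $q$, also $\|w^{(q)}\|\le\sqrt{q+1}\,\Delta_q(x)$. Hence $\cE_n^2\le3B\,\E[\Delta_n(X)^2]$.
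\end{lemma}

It therefore suffices to exhibit one estimating function with small bias and moderate variance. Proposition~\ref{prop:inv} in the Appendix provides it. A small share of the periods is used for a pilot estimate, which need not be consistent. On the remaining periods, we integrate the target function against a product of factors that are linear in $Y_t$, over a complex ball around the pilot. A rotation of this ball removes the bias terms of all orders at once and leaves only an exponentially small boundary term.

\section{Asymptotic theory}\label{sec:theory}

\subsection{Bias}

\begin{theorem}\label{thm:bias}
For every $x$ and every square-integrable $\pi_0(\cdot\,|\,x)$,
\[
\bigl|\E[w^{(\infty)}(Y,X)-\mu(X,A)\,|\,X=x]\bigr|\le\|\pi_0(\cdot\,|\,x)/\pri\|\;\Delta_\infty(x),
\]
and $\Delta_\infty(x)$ satisfies the following bounds.
\begin{enumerate}[(a)]
\item If $J(x)$ is nonsingular, then $\Delta_\infty(x)\le C\exp\{-c\,\kappa(\tau(x),\lambda(x))\}$.
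\item If $x_t=(1,z_t)'$ with scalar $z_t$, then $\Delta_\infty(x)\le Ce^{-c\,m(x)}$, where $m(x)=\min_z\#\{t:z_t\ne z\}$.
\end{enumerate}
\end{theorem}

The first inequality also follows from Theorem 1 of BDPW; the new content is (a) and (b). If $\tau\asymp T$, part (a) gives $e^{-cT}$ when $\lambda\asymp T$, and $e^{-cT/\log T}$ when $\lambda\asymp1$. Part (b) gives $e^{-cT}$ in the two-block design, with constants that do not depend on $c_T$. It gives the same rate for every bounded covariate with a joint density, since then $m(X)=T-1$. Weak variation is thus costly through the variance, to which we turn next.

\subsection{Rates of convergence}

From now on $n\to\infty$, and $C_0$ denotes a sufficiently large constant.

\begin{assumption}\label{as:design}
Almost surely, $\lambda(X)\ge\lambda_n>0$ and $\tau(X)\ge\tau_n\ge C_0\log n$.
\end{assumption}

BDPW also need $T$ to exceed a multiple of $\log n$. Write $\kappa_n=\kappa(\log n,\lambda_n)$.

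\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:design}, $\cE_n\le Ce^{-c\kappa_n}$. If also $\lambda_n\ge C_0\log n$, then $\cE_n\le Cn^{-1/2}$.
\end{theorem}

\subsubsection{Logit}

Let $\Lambda$ be the logistic distribution function, and fix $x_*\ne0$ and $L\ge1$. Let $W(x)$ be the span of the eigenvectors of $J(x)$ with eigenvalue at most $L\lambda_n$. Define
\[
M(x)=\max\{x_*'\alpha:\alpha\in\cA\cap W(x)\}.
\]
This measures how far the target index can move along weakly informed directions.

\begin{theorem}\label{thm:logit}
Let $F=\Lambda$ and $\mu(x,\alpha)=\Lambda(x_*'\alpha)$, and let Assumption~\ref{as:design} hold.
\begin{enumerate}[(a)]
\item If $M(X)$ is almost surely bounded below by a positive constant, then
\[
c\,(n^{-1/2}+e^{-C\kappa_n})\le\cR_n\le\cE_n\le Ce^{-c\kappa_n}.
\]
\item Suppose that $\lambda_n=o(\log n)$, that $\kappa_n\to\infty$, and that $M(X)\to M>0$ uniformly. Suppose also that the eigenvalues of $J(X)$ that exceed $L\lambda_n$ are at least $\log n$. Then $\cR_n$ and $\cE_n$ are both equal to
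\[
\exp\bigl\{-\bigl(\arcsinh(\pi/M)+o(1)\bigr)\kappa_n\bigr\}.
\]
\end{enumerate}
\end{theorem}

Under the conditions of (a), uniformly consistent estimation is possible if and only if $\kappa_n\to\infty$, that is, if and only if $\lambda_n\ge n^{-o(1)}$. The root-$n$ rate holds if $\lambda_n\ge C_0\log n$ and fails if $\lambda_n\le c\log n$. In particular, it can fail even when $A_i$ is consistently estimable.

In the two-block design with $c_T\to0$, the weakest eigenvector tends to $(0,1)'$, so $M=\bar a_2$. For $c_T=T^{-1/2}$ and any $T\ge2C_0\log n$, the optimal rate is
\[
\exp\Bigl\{-\bigl(\arcsinh(\pi/\bar a_2)+o(1)\bigr)\frac{\log n}{\log\log n}\Bigr\}.
\]
BDPW propose $Tc_T\to\infty$ as a sufficient condition for consistency, without restricting the relative growth of $n$ and $T$. For uniform consistency as $n$ and $T$ grow jointly, this condition is neither sufficient nor necessary. To see this, take $T\asymp n$ with $c_T=T^{-3/4}$, and $T\asymp(\log n)^2$ with $c_T=T^{-2}$.

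The proof of the lower bound also shows that the iteration has to be stopped or otherwise regularized.

\begin{corollary}\label{cor:var}
In the two-block logit design with $c_T=T^{-1/2}$ and $\pi_0=\pri$, the standard deviation $\sigma_T$ of $w^{(\infty)}(Y,X)$ is at least $e^{cT\log T}$ for all large $T$. Hence $\sigma_T/\sqrt n\to\infty$ whenever $\liminf T/\log n>0$.
\end{corollary}

\subsubsection{Probit}

Let $\Phi$ be the standard normal distribution function. The largest Cram\'er--Rao bound for the index $x_*'A$ of a single unit is
\[
V(x)=\max_{\alpha\in\cA}x_*'\,\cI(x,\alpha)^{-1}x_* .
\]

\begin{theorem}\label{thm:probit}
Let $F=\Phi$ and $\mu(x,\alpha)=\Phi(x_*'\alpha)$. Let Assumption~\ref{as:design} hold, and let $V(X)\to V<\infty$ uniformly.
\begin{enumerate}[(a)]
\item If $V<1$, then $\cR_n\asymp\cE_n\asymp n^{-1/2}$. Here $C_0$ may depend on $V$.
\item If $V\ge1$, $\liminf\lambda_n>0$ and $\tau_n/\log n\to\infty$, then $\cR_n$ and $\cE_n$ are both equal to
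\[
n^{-1/2}\exp\Bigl\{\bigl(\tfrac12\log V+o(1)\bigr)\frac{\log n}{\log\log n}\Bigr\}.
\]
The lower bound does not need $\tau_n/\log n\to\infty$.
\end{enumerate}
\end{theorem}

In the two-block design with $c_T=b/\sqrt T$, the slope is not consistently estimable for any $b$. We have
\[
x_*'\cI(x,\alpha)^{-1}x_*=\frac2T\Bigl\{\frac{(1-1/c_T)^2}{h(\alpha_1)}+\frac{1}{c_T^2\,h(\alpha_1+c_T\alpha_2)}\Bigr\}\to\frac{4}{b^2h(\alpha_1)} .
\]
Root-$n$ estimation is therefore possible if $b^2>4/\min_{|a|\le\bar a_1}h(a)$, and impossible if the strict inequality is reversed.

\begin{remark}[Unrestricted distributions]
The estimating functions constructed in the proofs satisfy their bounds uniformly in $\alpha$. The rates for $\cR_n$ therefore remain valid when $\mathcal P$ is replaced by all conditional distributions on $\cA$, including those with atoms. They are then attained by the minimizer of $\max_\alpha\{(Kw-\mu)^2+K(w^2)/n\}$.
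\end{remark}

\begin{remark}[Random designs]
Since $\Delta_n(x)\le C$, the upper bounds on $\cE_n$ allow the conditions on $X$ to fail with probability $O(1/n)$. This covers $x_t=(1,c_TZ_t)'$ with bounded, nondegenerate, i.i.d.\ $Z_t$, when $T$ exceeds a large multiple of $\log n$.
\end{remark}

\subsection{Inference}

For an estimating function $w$, let $t_n(w)=\sqrt n(\bar w-\mu_0)/\widehat\sigma$, where $\bar w$ and $\widehat\sigma^2$ are the sample mean and variance of $w(Y_i,X_i)$. With bounded information we use a variant of AOI that penalizes a slightly higher moment. For each $x$, let $\check w$ be the unique solution of the convex program
\begin{equation}\label{eq:check}
\min_w\ \max_{\alpha\in\cA}\bigl\{n\,|Kw-\mu|+K(|w|^{p_n})\bigr\}(\alpha),\qquad p_n=2+(\log n)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{as:design} hold, and let $\liminf{\rm Var}(\mu(X,A))>0$.
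\begin{enumerate}[(a)]
\item If $\lambda_n\ge C_0\log n$ and $\pi_0\in\mathcal P$, then $t_n(w^{(n)})\xrightarrow{d}\mathcal N(0,1)$ and
\[
\widehat\mu^{(n)}=\frac1n\sum_{i=1}^n\mu(X_i,A_i)+o_P(n^{-1/2}).
\]
\item In the setting of Theorem~\ref{thm:probit}(a), for any conditional distributions of $A$ on $\cA$, we have ${\rm Var}(\check w(Y,X))=O(1)$ and $t_n(\check w)\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The bias, Lindeberg and moment conditions that BDPW assume are here replaced by conditions on the design. In both parts the resulting intervals have length of order $n^{-1/2}$.

\section{Conclusion}\label{sec:concl}

Weak covariate variation leaves the bias of AOI exponentially small, but it limits the precision of every estimator. Stopping the iteration after $n$ steps reaches this limit in the logit and probit problems above. Our analysis is confined to static models with bounded coefficients. We have not determined the sharp rates when $\tau$ is of smaller order than $\log n$, or whether the probit risk is exactly of order $n^{-1/2}$ at $V=1$.

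\begin{thebibliography}{99}
\bibitem[Berman et al.(2008)]{BBS} Berman, R., Berndtsson, B., and Sj\"ostrand, J. (2008). A direct approach to Bergman kernel asymptotics for positive line bundles. \emph{Arkiv f\"or Matematik}, 46.
\bibitem[Beyhum et al.(2026)]{BDPW} Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Bonhomme(2012)]{Bon} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80.
\bibitem[Bonhomme et al.(2026)]{BJW} Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\bibitem[Butucea and Comte(2009)]{BC} Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli}, 15.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.
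\bibitem[Chernozhukov et al.(2026)]{CDGHN} Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J., and Newey, W. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
\bibitem[Chernozhukov et al.(2013)]{CFHN} Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81.
\bibitem[Davezies et al.(2021)]{DDL} Davezies, L., D'Haultf{\oe}uille, X., and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.
\bibitem[Dhaene and Weidner(2023)]{DW} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. \emph{SERIEs}, 14.
\bibitem[Engl et al.(1996)]{EHN} Engl, H. W., Hanke, M., and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\bibitem[Escanciano(2020)]{Esc} Escanciano, J. C. (2020). Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611.
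\bibitem[Graham and Powell(2012)]{GP} Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80.
\bibitem[Hahn and Newey(2004)]{HN} Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 72.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\bibitem[Polyanskiy and Wu(2019)]{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Stefanski(1989)]{Stef} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18.
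\bibitem[Trefethen(2019)]{Tref} Trefethen, L. N. (2019). \emph{Approximation Theory and Approximation Practice}, extended edition. SIAM.
\end{thebibliography}

\appendix
\section{Proofs}

We suppress $x$ where possible. A prime denotes transposition without conjugation, $|\cdot|$ is the Euclidean norm, and $\|u\|_J^2=\bar u'Ju$ for $u\in\mathbb C^d$. We write $\PP_\alpha$ and $\E_\alpha$ for probability and expectation given $A=\alpha$.

We use one result from approximation theory \citep[Theorem 8.1]{Tref}. Suppose a function is holomorphic and bounded by $G$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\beta$. Then its $j$-th Chebyshev coefficient is at most $2Ge^{-j\beta}$ in modulus. The $j$-th Chebyshev polynomial is at most $(1+2|z|)^j$ in modulus at $z\in\mathbb C$.

\subsection{Proof of Lemma~\ref{lem:oracle}}

For any $w$, put $b=\mu-Kw$. Summing the geometric series gives, for finite $q$,
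\begin{equation}\label{eq:land}
\begin{aligned}
\mu-Kw^{(q)}&=(I-KK^*)^{q+1}(b+Kw),\\
w^{(q)}&=w-(I-K^*K)^{q+1}w+K^*\sum_{j=0}^q(I-KK^*)^jb.
\end{aligned}
\end{equation}
For $0<s\le1$ we have $\sqrt s(1-s)^{q+1}\le(q+1)^{-1/2}$ and $\{1-(1-s)^{q+1}\}/\sqrt s\le(q+1)^{1/2}$. The singular value decomposition of $K$ now gives both norm bounds. The case $q=\infty$ follows by taking limits. For $\pi_0\in\mathcal P$, the squared bias of $\widehat\mu^{(n)}$ is at most $B\,\E\|\mu-Kw^{(n)}\|^2$, and its variance is at most $B\,\E\|w^{(n)}\|^2/n$. \qed

\subsection{The inversion formula}

In this subsection the $Y_t$ are independent Bernoulli variables with success probabilities $p_t(\alpha)$, not necessarily of index form.

\begin{definition}
Let $J$ be positive definite, $\tau>0$ and $L\ge1$. Let $\Omega$ be the convex set of points of $\mathbb C^d$ at $\|\cdot\|_J$-distance less than $\sqrt\tau/L$ from $\cA$. The family $(p_t)$ is \emph{$L$-regular for $(J,\tau)$} if the following hold.
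\begin{enumerate}[(R1)]
\item Each $p_t$ is holomorphic on $\Omega$ and maps $\cA$ into $[1/L,1-1/L]$.
\item There are $\ell_t\le\tau^{-1/2}$ with $\sum_t\ell_t^2\le L$ such that, on $\Omega$, the first and second derivatives of $p_t$ have norms at most $L\ell_t$ and $L\ell_t^2$ with respect to $\|\cdot\|_J$.
\item The periods are partitioned into $S_0$ and $S_1$ such that $\sum_{t\in S_j}\{p_t(a)-p_t(b)\}^2\ge\|a-b\|_J^2/L$ for $a,b\in\cA$ and $j=0,1$.
\end{enumerate}
\end{definition}

The information matrix $\cI_1(a)=\sum_{t\in S_1}\nabla p_t(a)\nabla p_t(a)'/[p_t(a)\{1-p_t(a)\}]$ then lies between $cJ$ and $CJ$ for all $a\in\cA$.

\begin{proposition}\label{prop:inv}
Let $(p_t)$ be $L$-regular for $(J,\tau)$. Let $0<\eta\le1$, and let $\xi\in\mathbb R^d$ satisfy $|\xi|\le L$ and $\xi'\cI_1(a)^{-1}\xi\le1-\eta$ for all $a\in\cA$. There are constants $\theta,c,C>0$, $c_1\in(0,1)$ and $\bar p>2$, depending only on $(L,\eta,\cA)$, and a statistic $\hat a\in\cA$ such that
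\begin{equation}\label{eq:pilot}
\PP_\alpha(\|\hat a-\alpha\|_J>s)\le Ce^{-cs^2}\qquad(\alpha\in\cA,\ s\ge0),
\end{equation}
and the following holds. Let $0<R\le\sqrt\tau$. For each $a\in\cA$, let $g_a$ be holomorphic on $\{b:\|b-a\|_J<R\}$ and real at real points, with
\begin{equation}\label{eq:growth}
|g_a(a+u)|\le G\exp\bigl(\tfrac12|\xi'u|^2+\theta\|u\|_J^2\bigr)\qquad(\|u\|_J<R).
\end{equation}
Then there is a real statistic $w(Y)$ such that, for all $\alpha\in\cA$,
\begin{equation}\label{eq:inv}
\E_\alpha|w|^{\bar p}\le CG^{\bar p},\qquad
\bigl|\E_\alpha w-\E_\alpha[g_{\hat a}(\alpha)\mathbf 1\{\|\hat a-\alpha\|_J\le c_1R\}]\bigr|\le CGe^{-cR^2}.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1 (Pilot).} Let $\rho(a,b)^2=\sum_{t\in S_0}\{p_t(a)-p_t(b)\}^2$. By (R2) and (R3), $\rho(a,b)\asymp\|a-b\|_J$ on $\cA$. Let $\hat a$ minimize $\sum_{t\in S_0}\{Y_t-p_t(a)\}^2$ over a maximal $1$-separated subset of $(\cA,\rho)$. Choose $a^*$ in this subset with $\rho(a^*,\alpha)\le1$. If $\hat a=a$ and $s=\rho(a,a^*)\ge4$, then
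\[
\sum_{t\in S_0}\{Y_t-p_t(\alpha)\}\{p_t(a)-p_t(a^*)\}\ge s^2/2-s\ge s^2/4 .
\]
By Hoeffding's inequality, this has probability at most $e^{-s^2/8}$. By a volume comparison, at most $C(1+s)^d$ points of the subset lie within distance $s$ of $a^*$. Summing over the points gives \eqref{eq:pilot}.

\medskip\noindent
{\bf Step 2 (Construction).} We choose $\delta\in(0,\eta/4]$ small, and then $\epsilon>0$ small depending on $\delta$. In this proof, the constants implicit in $O(\cdot)$ depend on neither. Put $r=\epsilon R$. If $r<1$, then $R$ is bounded and $w=0$ satisfies \eqref{eq:inv} for large $C$. So assume $r\ge1$.

Condition on $\hat a=a$, which is independent of $(Y_t)_{t\in S_1}$. All sums and products below are over $S_1$. Use the coordinates $z=\cI_1(a)^{1/2}(b-a)$. Write $p_t(z)$ and $g(z)$ for $p_t$ and $g_a$ in these coordinates, and $\zeta$ for the coordinates of $\alpha$. Set
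\[
v=\cI_1(a)^{-1/2}\xi,\qquad H=\delta I+vv',\qquad \nu_t=p_t(0)\{1-p_t(0)\}.
\]
Then $|v|^2\le1-\eta$, $\delta I\le H\le I$, and $|v'\zeta|=|\xi'(\alpha-a)|=O(1)$. Choose $\theta$ so small that \eqref{eq:growth} implies
\begin{equation}\label{eq:g}
|g(z)|\le G\exp\bigl(\tfrac12|v'z|^2+\tfrac{\delta}{32}|z|^2\bigr).
\end{equation}
For small $\epsilon$, the ball $|z|\le2r$ lies inside the domains of $g$ and all $p_t$. Also $\ell_tr\le\epsilon$.

For $u\in\mathbb C^d$, let $c_t(u)=\bar u'H\nabla p_t(0)/\nu_t=O(\ell_t|u|)$. The information matrix at $z=0$ is the identity, so
\begin{equation}\label{eq:id}
\sum c_t(u)\nabla p_t(0)'=\bar u'H,\qquad \sum\nu_t|c_t(u)|^2=|Hu|^2 .
\end{equation}
By (R2), for $|u|\le r$ and $|z|\le2r$,
\begin{equation}\label{eq:lin}
\sum c_t(u)\nabla p_t(z)'=\bar u'H+O(\epsilon|u|).
\end{equation}
With $\dd u$ denoting Lebesgue measure on $\mathbb C^d$, define the holomorphic function
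\[
N(z)=\int_{|u|\le r}\prod\{1-c_t(u)\nabla p_t(z)'u\}\,\dd u,\qquad |z|\le2r .
\]
The terms $c_t(u)\nabla p_t(z)'u$ are $O(\epsilon^2)$, and their squared moduli sum to $O(\epsilon^2|u|^2)$. By \eqref{eq:lin}, the integrand is therefore $\exp\{-\bar u'Hu+O(\epsilon|u|^2)\}$. For small $\epsilon$, $N(z)$ differs from $\int_{|u|\le r}e^{-\bar u'Hu}\dd u$ by at most $\epsilon$ times a constant that depends on $\delta$. The latter integral is at least $\int_{|u|\le1}e^{-|u|^2}\dd u$. Hence $|N(z)|\ge c$ for small $\epsilon$. Define
\begin{equation}\label{eq:w}
w=\re\int_{|u|\le r}\frac{g(u)}{N(u)}Z(u)\,\dd u,\qquad Z(u)=\prod\bigl[1+c_t(u)\{Y_t-p_t(u)\}\bigr].
\end{equation}

\medskip\noindent
{\bf Step 3 (Conditional mean).} Suppose $|\zeta|\le\delta r/8$. For $0\le s\le1$, define
\[
\Psi(s)=\int_{|u|\le r}\varphi(u+s\zeta,u)\,\dd u,\qquad
\varphi(z,u)=\frac{g(z)}{N(z)}\prod\bigl[1-c_t(u)\{p_t(z)-p_t(\zeta)\}\bigr].
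\]
By independence across periods, the conditional mean of $w$ is $\re\Psi(0)$.

We first compute $\Psi(1)$. The integral is unchanged when $u$ is replaced by $yu$ with $y\in\mathbb C$ and $|y|=1$. Since $c_t(yu)=c_t(u)/y$, the integrand becomes
\[
\frac{g(\zeta+yu)}{N(\zeta+yu)}\prod\Bigl[1-c_t(u)\,\frac{p_t(\zeta+yu)-p_t(\zeta)}{y}\Bigr].
\]
This expression is holomorphic in $y$ on the closed unit disc. Its average over the unit circle is thus its value at $y=0$. Integrating over $u$ and using the definition of $N$, we obtain $\Psi(1)=g(\zeta)$ exactly.

Next we compare $\Psi(0)$ with $\Psi(1)$. The function $\varphi$ is holomorphic in its first argument and antiholomorphic in its second. With Wirtinger derivatives, therefore,
\[
\Psi'(s)=\int_{|u|\le r}\sum_{j=1}^d\zeta_j\frac{\partial}{\partial u_j}\bigl[\varphi(u+s\zeta,u)\bigr]\,\dd u .
\]
The divergence theorem gives $|\Psi'(s)|\le Cr^{2d}\sup_{|u|=r}|\varphi(u+s\zeta,u)|$. Let $|u|=r$ and $z=u+s\zeta$. We use $|1-y|\le\exp(-\re y+|y|^2/2)$ and integrate \eqref{eq:lin} along the segment from $\zeta$ to $z$. This shows that the logarithm of the modulus of the product in $\varphi$ is at most
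\[
-\re\bar u'H(z-\zeta)+O(\epsilon r^2)\le-\delta r^2-|v'u|^2+r|\zeta|+O(\epsilon r^2).
\]
By \eqref{eq:g}, $\log(|g(z)|/G)\le|v'u|^2+|\zeta|^2+\delta r^2/8$. Since $r|\zeta|+|\zeta|^2\le\delta r^2/4$, we get $|\varphi(z,u)|\le CGe^{-\delta r^2/2}$ for small $\epsilon$. Consequently,
\begin{equation}\label{eq:condmean}
|\E_\alpha[w\,|\,\hat a]-g_{\hat a}(\alpha)|\le CGe^{-cR^2}\qquad\text{if }|\zeta|\le\delta r/8 .
\end{equation}

\medskip\noindent
{\bf Step 4 (Moments).} Now let $\alpha\in\cA$ be arbitrary and $|u|\le r$. Write $c_t=c_t(u)$, which is $O(\epsilon)$. By (R2),
\begin{align*}
p_t(\zeta)-p_t(u)&=\nabla p_t(0)'(\zeta-u)+O\bigl(\ell_t^2(|u|^2+|\zeta|^2)\bigr),\\
\E_\alpha|Y_t-p_t(u)|^2&=\nu_t+O\bigl(\ell_t(|u|+|\zeta|)\bigr).
\end{align*}
The $t$-th factor of $Z(u)$ has second absolute moment
\[
1+2\re[c_t\{p_t(\zeta)-p_t(u)\}]+|c_t|^2\,\E_\alpha|Y_t-p_t(u)|^2 .
\]
Let $\|\cdot\|_p$ denote the $L^p$ norm conditional on $\hat a$. From $1+y\le e^y$ and \eqref{eq:id},
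\begin{equation}\label{eq:Z}
\log\|Z(u)\|_2\le-\bar u'Hu+\tfrac12|Hu|^2+\re\bar u'H\zeta+O\bigl(\epsilon(|u|^2+|\zeta|^2)\bigr).
\end{equation}
Similarly, $|1+y|^4\le1+4\re y+11|y|^2$ for $|y|\le1$ gives $\log\|Z(u)\|_4\le O(|u|^2+|\zeta|^2)$. Let $\bar p=4/(2-\epsilon)$. H\"older's inequality gives $\|Z\|_{\bar p}\le\|Z\|_2^{1-\epsilon}\|Z\|_4^\epsilon$. So \eqref{eq:Z} also holds for $\|Z(u)\|_{\bar p}$, with a larger implicit constant.

Take $\epsilon$ so small that the remainder is at most $\delta(|u|^2+|\zeta|^2)/8$. We have
\begin{gather*}
\bar u'Hu=\delta|u|^2+|v'u|^2,\qquad |Hu|^2=\delta^2|u|^2+(2\delta+|v|^2)|v'u|^2,\\
\re\bar u'H\zeta\le\tfrac\delta2(|u|^2+|\zeta|^2)+O(|v'u|).
\end{gather*}
Combining these with \eqref{eq:g} and $\delta\le\eta/4\le1/4$ yields
\[
\log\frac{|g(u)|\,\|Z(u)\|_{\bar p}}{G}\le-\frac\delta8|u|^2+\delta|\zeta|^2-\frac\eta4|v'u|^2+O(|v'u|)\le-\frac\delta8|u|^2+\delta|\zeta|^2+C .
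\]
Minkowski's inequality in \eqref{eq:w} gives $\|w\|_{\bar p}\le CGe^{\delta|\zeta|^2}$. Now $\bar p\le4$ and $|\zeta|=O(\|\hat a-\alpha\|_J)$. By \eqref{eq:pilot}, $\E_\alpha e^{4\delta|\zeta|^2}\le C$ if $\delta$ is small, and this requirement does not involve $\epsilon$. The first bound in \eqref{eq:inv} follows.

Finally, choose $c_1$ so that $\|\hat a-\alpha\|_J\le c_1R$ implies $|\zeta|\le\delta r/8$. On this event we use \eqref{eq:condmean}. By the Cauchy--Schwarz inequality and \eqref{eq:pilot}, its complement contributes at most $CGe^{-cR^2}$ to $\E_\alpha w$. This proves the second bound.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $0<\beta\le1/2$ and $\tau(x)\ge4d/\beta^2$. Then $p_t(\alpha)=F(x_t'\alpha)$ is $L$-regular for $(J(x),\tau(x))$, with $L$ independent of $x$ and $T$. Moreover, $\cI_1(a)\ge(1-C\beta)\cI(x,a)$, with $C$ independent of $\beta$.
\end{lemma}

\begin{proof}
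Take $\ell_t^2=x_t'J^{-1}x_t$. Then $\sum_t\ell_t^2=d$ and $|x_t'u|\le\ell_t\|u\|_J$. The function $F$ is holomorphic and bounded on a complex neighborhood of the compact range of the indices. This gives (R1) and (R2).

Put each period in $S_0$ independently with probability $\beta$, and let $J_0=\sum_{t\in S_0}x_tx_t'$. The expected squared Frobenius norm of $J^{-1/2}J_0J^{-1/2}-\beta I$ is at most $\sum_t\ell_t^4\le d/\tau\le\beta^2/4$. Some choice of $S_0$ therefore has $\beta J/2\le J_0\le3\beta J/2$. Since $F'$ and $h$ are bounded above and away from zero on the range of the indices, (R3) and the last claim follow.
\end{proof}

Unless stated otherwise, we apply Proposition~\ref{prop:inv} with $\beta=1/2$, $\xi=0$ and $R=\sqrt\tau$.

\subsection{Proofs of Theorems~\ref{thm:bias} and~\ref{thm:upper}}

The first inequality in Theorem~\ref{thm:bias} follows from Lemma~\ref{lem:oracle} and the Cauchy--Schwarz inequality. Bounds (a) and (b) are trivial if $\tau<16d$ and $m(x)<6$, respectively, so we exclude these cases.

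\medskip\noindent
{\bf Step 1 (Theorem~\ref{thm:bias}(a) and Theorem~\ref{thm:upper}).} Let $P_k$ be the tensor Chebyshev series of $\mu$ on $\cA$, truncated at total degree $k$. The coefficient bound, applied in each coordinate, gives $\sup_\cA|P_k-\mu|\le Ce^{-ck}$. It also gives $|P_k(a+u)|\le C^{k+1}(1+|u|)^k$ for $a\in\cA$. Since $|u|\le\|u\|_J/\sqrt\lambda$, maximizing over $\|u\|_J$ shows that $g_a=P_k$ satisfies \eqref{eq:growth} with
\begin{equation}\label{eq:Gk}
G=G_k:=C\{C(1+k/\lambda)\}^{k/2}.
\end{equation}
Proposition~\ref{prop:inv} therefore yields
\[
\Delta_q\le Ce^{-ck}+CG_k\{e^{-c\tau}+(q+1)^{-1/2}\}.
\]
For $0<s\le\tau$ and $k=\lfloor c_2\kappa(s,\lambda)\rfloor$ with $c_2\le1$, we have $G_k\le Ce^{Cc_2s}$. Take $c_2$ small, and recall that $\kappa(s,\lambda)\le s$. The choice $s=\tau$, $q=\infty$ proves Theorem~\ref{thm:bias}(a). The choice $s=\log n$, $q=n$, together with Lemma~\ref{lem:oracle}, proves the first claim of Theorem~\ref{thm:upper}.

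For the second claim, take $g_a=\mu$ and $R=\min(\sqrt\tau,r_0\sqrt\lambda)$. Then $G\le C$, so $\Delta_n\le C(e^{-cR^2}+n^{-1/2})\le Cn^{-1/2}$.

\medskip\noindent
{\bf Step 2 (Theorem~\ref{thm:bias}(b)).} Let $k=\lfloor m(x)/3\rfloor\ge2$. There are $k$ disjoint triples of periods $(s,j,t)$ with $z_s\le z_j\le z_t$ and $z_s<z_t$. Indeed, after at most $k-1$ triples are removed, at least $T-m(x)+3$ periods remain, and their covariates cannot all be equal. For each triple, define
\begin{align*}
\psi(\alpha)&=F(\alpha_1+\alpha_2z_j),\\
\widetilde\psi(\alpha)&=\frac{F(\alpha_1+\alpha_2z_t)-F(\alpha_1+\alpha_2z_s)}{z_t-z_s}
=\alpha_2\int_0^1F'\bigl(\alpha_1+\alpha_2\{z_s+y(z_t-z_s)\}\bigr)\,\dd y .
\end{align*}
Both are holomorphic and bounded by a constant $C_1$ on a fixed neighborhood of $\cA$, however small $z_t-z_s$ is.

Use the coordinates $(\alpha_1+\alpha_2z_j,\alpha_2)$. Then $\psi$ depends only on the first coordinate, with derivative at least $c$. The derivative of $\widetilde\psi$ in the second coordinate is a convex combination of two values of $F'$, so it is also at least $c$. Its derivative in the first coordinate is bounded. It follows that
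\[
|\psi(a)-\psi(b)|+|\widetilde\psi(a)-\widetilde\psi(b)|\ge c|a-b|\qquad(a,b\in\cA).
\]

Consider an auxiliary experiment with $2k$ independent Bernoulli variables, whose success probabilities are $\psi$ and $1/2+\widetilde\psi/(4C_1)$ for the $k$ triples. It is $L$-regular for $(kI,k)$: take $\ell_t=k^{-1/2}$ and divide the triples evenly between $S_0$ and $S_1$. Proposition~\ref{prop:inv}, with $g_a=\mu$ and $R=\min(1,r_0)\sqrt k$, gives a statistic in this experiment whose mean is within $Ce^{-ck}$ of $\mu$, uniformly on $\cA$.

This mean is affine in each of the $2k$ auxiliary probabilities. Each of those is an affine function of the $F(x_t'\alpha)$ for its own set of periods, and these sets are disjoint. The mean is thus a linear combination of products of $F(x_t'\alpha)$ over distinct periods. Replacing each $F(x_t'\alpha)$ by $Y_t$ shows that it equals $Kw$ for some $w$. Hence $\Delta_\infty\le Ce^{-ck}$. \qed

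\subsection{A lower bound}

Let $\mu(x,\alpha)=F(x_*'\alpha)$. For $k\ge1$ and $|s|\le1$, define
\[
\psi_k(s)=\sin\{(k+1)\arccos s\}=U_k(s)\sqrt{1-s^2},
\]
where $U_k$ is the Chebyshev polynomial of the second kind. Then $|\psi_k|\le1$ and $\int\psi_k=0$. For $z\notin[-1,1]$, let $\omega(z)$ be the root of $\omega+1/\omega=2z$ with $|\omega|<1$. The generating function $(z-s)^{-1}=2\omega\sum_jU_j(s)\omega^j$ and the orthogonality of the $U_j$ give
\begin{equation}\label{eq:cauchy}
\int_{-1}^1\frac{\psi_k(s)}{z-s}\,\dd s=\pi\,\omega(z)^{k+1}.
\end{equation}

Fix constants $M',\epsilon_0>0$, and let $\mathcal D=\{b\in\mathbb R^d:x_*'b=0,\ |b|\le\epsilon_0\}$. For each $x$, measurably choose $k\ge1$, a point $\alpha_0$ and a vector $v$ with $x_*'v=M'$ such that
\[
\{\alpha_0+b+sv:b\in\mathcal D,\ |s|\le1\}\subset\cA .
\]
Let $\phi_x(\alpha_0+b+sv)=\psi_k(s)$ on this cylinder, and $\phi_x=0$ elsewhere. On the cylinder, $\pri\,\dd\alpha$ is a constant multiple of $\dd b\,\dd s$. Hence $\int\phi_x\pri\,\dd\alpha=0$ and $\int\mu\phi_x\pri\,\dd\alpha=c_*\gamma(x)$, where $c_*>0$ is a constant and
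\[
\gamma(x)=\int_{-1}^1F(x_*'\alpha_0+M's)\psi_k(s)\,\dd s .
\]
Put $\chi(x)=\|K^*\phi_x\|\le1$.

\begin{lemma}\label{lem:lower}
(a) $\cR_n\ge c\,\E\bigl[|\gamma(X)|\min\{1,1/(\sqrt n\,\chi(X))\}\bigr]$.

(b) Suppose that $\sup_{b\in\mathcal D}v'\cI(x,\alpha_0+b)v\le\iota<k\le c\,\tau(x)$, and let $S=\sqrt{k/\iota}$. Then
\[
\chi(x)\le C(2S-1)^{-k}\exp\Bigl\{C\iota+\frac k2\bigl(1+C\sqrt{k/\tau(x)}\bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
(a) Let $\pi_\pm=\pri\{1\pm\vartheta(x)\phi_x\}$, where $\vartheta$ has the sign of $\gamma$ and
\[
|\vartheta|=\min\{1/2,\ B-1,\ 1/(4\sqrt n\,\chi)\}.
\]
Both densities belong to $\mathcal P$, and their average effects differ by $2c_*\E|\vartheta\gamma|$. The outcome probabilities under $\pi_-$ are at least $p_{\rm prior}/2$. So the chi-squared divergence between the two laws of $(Y,X)$ is at most $8\,\E[\vartheta^2\chi^2]\le1/(2n)$. For the full sample it is at most $e^{1/2}-1$, and the total variation distance is then below $1/2$. Le Cam's two-point bound gives the claim.

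(b) Write $\alpha_b=\alpha_0+b$ and $\mathcal L_{b,z}(y)=f(y\,|\,\alpha_b+zv)/f(y\,|\,\alpha_b)$. The second derivative of $\log f(y\,|\,\alpha_b+sv)$ in $s$ is bounded by $Cv'Jv\le C\iota$. By Jensen's inequality and the symmetry of $[-1,1]$,
\[
p_{\rm prior}(y)\ge c\,e^{-C\iota}\int_{\mathcal D}f(y\,|\,\alpha_b)\,\dd b .
\]
The Cauchy--Schwarz inequality in $b$ then gives
\[
\chi^2=\sum_y\frac{\{\int f(y\,|\,\alpha)\phi_x(\alpha)\pri\,\dd\alpha\}^2}{p_{\rm prior}(y)}
\le Ce^{C\iota}\sup_{b\in\mathcal D}\E_{\alpha_b}\Bigl(\int_{-1}^1\mathcal L_{b,s}\psi_k(s)\,\dd s\Bigr)^2 .
\]
For complex $|z|\le S$, we have $|zx_t'v|\le S\|v\|_J/\sqrt\tau\le C\sqrt{k/\tau}$, which is small. So $\mathcal L_{b,z}$ is holomorphic in $z$. With $F_t=F(x_t'\alpha_b)$,
\[
\E_{\alpha_b}|\mathcal L_{b,z}|^2=\prod_t\Bigl\{1+\frac{|F(x_t'\alpha_b+zx_t'v)-F_t|^2}{F_t(1-F_t)}\Bigr\}\le\exp\bigl\{S^2\iota\bigl(1+C\sqrt{k/\tau}\bigr)\bigr\}.
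\]
By Cauchy's formula and \eqref{eq:cauchy},
\[
\int_{-1}^1\mathcal L_{b,s}\psi_k(s)\,\dd s=\frac1{2\mathrm i}\oint_{|z|=S}\mathcal L_{b,z}\,\omega(z)^{k+1}\,\dd z .
\]
On the contour, $|\omega(z)|\le1/(2S-1)$. Minkowski's inequality completes the proof.
\end{proof}

Take $k=1$, $\alpha_0=0$, and $v$ a small multiple of $x_*$. Then $\gamma$ is a positive constant, because $F$ is strictly increasing. Hence, for every design,
\begin{equation}\label{eq:rootn}
\cR_n\ge c\,n^{-1/2}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:logit} and Corollary~\ref{cor:var}}

{\bf Step 1 (Lower bounds).} Take $\alpha_0=0$, $k$ odd, and $v\in(1-\epsilon)(\cA\cap W(x))$. In part (a), let $\epsilon=1/2$ and let $M'$ be half the lower bound on $M(X)$. In part (b), let $\epsilon$ be small and $M'=(1-2\epsilon)M$. Choose $\epsilon_0$ so that $\mathcal D\subset\epsilon\cA$.

We use the partial fraction expansion
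\[
\Lambda(y)=\frac12+\sum_{j=1,3,5,\dots}\Bigl(\frac1{y-\mathrm i\pi j}+\frac1{y+\mathrm i\pi j}\Bigr)
\]
and the identity $\omega(\pm\mathrm iy)=\mp\mathrm ie^{-\arcsinh y}$ for $y>0$. Since $k+1$ is even, all terms obtained from \eqref{eq:cauchy} have the same sign. Therefore
\begin{equation}\label{eq:gap}
|\gamma|\ge\frac{2\pi}{M'}\exp\{-(k+1)\arcsinh(\pi/M')\}.
\end{equation}
As $v\in W(x)$, we can take $\iota=C_1\lambda_n$ in Lemma~\ref{lem:lower}(b). For some $C_2>C_1$, this gives
\begin{equation}\label{eq:chi}
\chi\le(C_2\lambda_n/k)^{k/2}\qquad\text{whenever }C_2\lambda_n\le k\le c\,\tau(x).
\end{equation}

If $\lambda_n\ge\log n$, then $e^{-\kappa_n}\le n^{-1/2}$, and \eqref{eq:rootn} proves (a). Otherwise let $y_n=\lambda_n^{-1}\log n>1$, and let $k$ be the smallest odd positive integer with $k\log\{k/(C_2\lambda_n)\}\ge\log n$. At $k=D\kappa_n$, the left side equals
\[
D\log n\;\frac{\log[Dy_n/\{C_2\log(e+y_n)\}]}{\log(e+y_n)} .
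\]
This exceeds $\log n$ for a large constant $D$. If $y_n\to\infty$, it eventually does so for every $D>1$. Thus $k\le C(1+\kappa_n)$ in part (a), and $k\le(1+o(1))\kappa_n$ in part (b). Assumption~\ref{as:design} ensures that $k\le c\,\tau(X)$. So $\chi\le n^{-1/2}$, and Lemma~\ref{lem:lower}(a) gives $\cR_n\ge c|\gamma|$. Both lower bounds follow from \eqref{eq:gap} and \eqref{eq:rootn}, letting $\epsilon\downarrow0$ in part (b).

\medskip\noindent
{\bf Step 2 (Upper bounds).} Part (a) is Theorem~\ref{thm:upper}. For part (b), fix a small $\epsilon>0$, and let $s_n^2=(\kappa_n\log n)^{1/2}$. Then $\kappa_n=o(s_n^2)$ and $s_n^2=o(\log n)$.

Suppose that $\alpha,\widetilde\alpha\in\cA$ both lie within $\|\cdot\|_J$-distance $s_n$ of $a\in\cA$. Then $u=(\alpha-\widetilde\alpha)/2$ belongs to $\cA$, and $\|u\|_J\le s_n$. The component of $u$ orthogonal to $W(x)$ has length at most $s_n/\sqrt{\log n}\to0$. So the projection of $u$ on $W(x)$ lies in $(1+o(1))\cA$, and $x_*'u\le M+o(1)$. For large $n$, the indices $x_*'\alpha$ of all such points therefore lie in an interval $I_a$ of half-length $M+\epsilon$.

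Let $k=\lfloor(1-\epsilon)\kappa_n\rfloor$. Let $P_a$ be the Chebyshev series of $\Lambda$ on $I_a$, truncated at degree $k$, and put $g_a(b)=P_a(x_*'b)$. The function $\Lambda$ is holomorphic and bounded on the strip $|{\rm Im}\,y|\le\pi-\epsilon$. Hence
\[
\sup_{I_a}|P_a-\Lambda|\le Ce^{-k\beta_\epsilon},\qquad \beta_\epsilon=\arcsinh\frac{\pi-\epsilon}{M+\epsilon},
\]
and $|g_a(a+u)|\le C^{k+1}(1+|u|)^k$. As in \eqref{eq:Gk}, condition \eqref{eq:growth} holds with $G=G_k\le n^{(1-\epsilon)/2+o(1)}$. The constant $c$ in \eqref{eq:inv} does not depend on the present $\epsilon$, so $e^{-c\tau}\le n^{-1/2}$ for one fixed $C_0$. Splitting according to whether $\|\hat a-\alpha\|_J\le s_n$, we obtain from \eqref{eq:pilot} and \eqref{eq:inv} that
\[
\Delta_n\le Ce^{-k\beta_\epsilon}+C^{k+1}e^{-cs_n^2}+n^{-\epsilon/2+o(1)} .
\]
The first term dominates. Apply Lemma~\ref{lem:oracle} and let $\epsilon\downarrow0$. \qed

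\paragraph{Proof of Corollary~\ref{cor:var}.}
Use the cylinder of Step 1, with $\lambda\asymp1$ and $\tau=T/2$. Write $w=w^{(\infty)}$. Since $K^*\phi_x$ has mean zero, Theorem~\ref{thm:bias}(b) gives
\[
c_*|\gamma|\le|\langle\mu-Kw,\phi_x\rangle|+|\langle w-\E w,K^*\phi_x\rangle|\le Ce^{-cT}+\sigma_T\chi .
\]
Take an odd $k\sim c_3T$ with $c_3$ small. By \eqref{eq:gap}, the left side is eventually at least twice $Ce^{-cT}$. By \eqref{eq:chi}, it follows that $\sigma_T\ge e^{-Ck}k^{k/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:probit}}

For $k\ge1$, let $D_k=(2\pi)^{-1}\int|u|^{k-1}e^{-u^2/2}\dd u$. Fourier inversion gives $\sup|\Phi^{(k)}|\le D_k$, with equality at zero when $k$ is odd. Integration by parts gives $D_{k+2}=kD_k$. The Cauchy--Schwarz inequality then gives $D_{k+1}\le\sqrt k\,D_k$, so $D_k\le\sqrt{k!}$. By Stirling's formula, $D_k/k!=(e/k)^{k/2}e^{o(k)}$.

\medskip\noindent
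{\bf Step 1 (Part (a)).} By Lemma~\ref{lem:reg} with small $\beta$, Proposition~\ref{prop:inv} applies with $\xi=x_*$ and $\eta=(1-V)/2$ for large $n$. Integrating $\Phi'$ along a vertical segment shows that $|\Phi(y)|\le2\exp\{({\rm Im}\,y)^2/2\}$ for $y\in\mathbb C$. So $g_a=\mu$ satisfies \eqref{eq:growth} with $G=2$. We obtain $w$ with
\begin{equation}\label{eq:probitw}
\sup_\alpha\E_\alpha|w|^{\bar p}\le C,\qquad \sup_\alpha|Kw-\mu|\le Ce^{-c\tau}\le C/n .
\end{equation}
Lemma~\ref{lem:oracle} and \eqref{eq:rootn} prove (a).

\medskip\noindent
{\bf Step 2 (Upper bound in (b)).} Fix $\varsigma>\sqrt V\ge1$ and $\epsilon>0$. For small $\beta$ and $\eta$, Proposition~\ref{prop:inv} applies with $\xi=x_*/\varsigma$. Let $k=\lceil(1+\epsilon)\log n/\log\log n\rceil$. Let $g_a(b)$ be the degree-$k$ Taylor polynomial of $\Phi$ at $x_*'a$, evaluated at $x_*'b$. Then
\[
|g_a(a+u)|\le\varsigma^k\sum_{j=0}^k\frac{|\xi'u|^j}{\sqrt{j!}}\le\varsigma^k\sqrt{k+1}\;e^{|\xi'u|^2/2},
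\]
and $\sup_\cA|g_a-\mu|\le C^{k+1}/\sqrt{(k+1)!}\le n^{-1/2}$ for large $n$. Since $\tau_n/\log n\to\infty$, we get $\Delta_n\le C\varsigma^k\sqrt k\,n^{-1/2}$. Let $\varsigma\downarrow\sqrt V$ and $\epsilon\downarrow0$.

\medskip\noindent
{\bf Step 3 (Lower bound in (b)).} For $V=1$, use \eqref{eq:rootn}. Otherwise fix $1<\varsigma<\sqrt V$. Let $\alpha^*$ attain $V(x)$, and set
\[
v=M'\,\cI(x,\alpha^*)^{-1}x_*/V(x),\qquad \alpha_0=(1-\epsilon_1)\alpha^* .
\]
Then $x_*'v=M'$ and $v'\cI(x,\alpha^*)v=M'^2/V(x)$. Also $|v|\le CM'$, because $\lambda_n$ is bounded away from zero. Since $\log h$ is Lipschitz on the range of the indices, $\cI(x,\alpha)\le e^{C|\alpha-\alpha^*|}\cI(x,\alpha^*)$. Choose $\epsilon_1$ small, and then $\epsilon_0$ and $M'$ small. The cylinder then lies in $\cA$, and $\iota=M'^2/\varsigma^2$ is admissible in Lemma~\ref{lem:lower}(b) for large $n$. Here $S=\varsigma\sqrt k/M'$. For $k\to\infty$ with $k=o(\log n)$, the lemma gives
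\begin{equation}\label{eq:chiP}
\chi\le(M'/2)^k(e/k)^{k/2}\varsigma^{-k}e^{o(k)} .
\end{equation}

We next bound $\gamma$ from below. Let $k_n\sim(1-\epsilon)\log n/\log\log n$ be odd, and put $y_0=x_*'\alpha_0$. The function $\varrho=\Phi^{(k_n)}$ solves $\varrho''+y\varrho'+k_n\varrho=0$. Hence $Q=\varrho^2+\varrho'^2/k_n$ satisfies $|Q'|\le2|y|Q$, and so $Q(y_0)\ge e^{-y_0^2}D_{k_n}^2$. For each $x$, we can thus choose $k\in\{k_n,k_n+1\}$ with $|\Phi^{(k)}(y_0)|\ge cD_k$, where $c$ does not depend on $M'$.

By Rodrigues' formula, $\psi_k$ is proportional to the $k$-th derivative of $(1-s^2)^{k+1/2}$. Also $\int s^k\psi_k(s)\,\dd s=2^{-k}\pi/2$. Integrating by parts $k$ times gives
\[
\gamma=\frac\pi2\,\frac{(M'/2)^k}{k!}\,\E\,\Phi^{(k)}(y_0+M'\Theta),
\]
where $\Theta$ has density proportional to $(1-s^2)^{k+1/2}$ on $[-1,1]$. Since $\E\Theta^2=1/(2k+4)$, the expectation differs from $\Phi^{(k)}(y_0)$ by at most $M'D_{k+1}/\sqrt{2k+4}\le M'D_k$. For small $M'$, therefore,
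\[
|\gamma|\ge(M'/2)^k(e/k)^{k/2}e^{o(k)}=n^{-(1-\epsilon)/2+o(1)} .
\]
With \eqref{eq:chiP}, this gives $|\gamma|/\chi\ge\varsigma^ke^{o(k)}$. Lemma~\ref{lem:lower}(a) now yields $\cR_n\ge n^{-1/2}\varsigma^{k_n}e^{o(k_n)}$. Let $\varsigma\uparrow\sqrt V$ and $\epsilon\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

{\bf Part (a).} Apply Proposition~\ref{prop:inv} with $g_a=\mu-\mu(a)$ and $R=\min(\sqrt\tau,r_0\sqrt\lambda/2)$. Since $|g_a(a+u)|\le C|u|\le C\|u\|_J/\sqrt\lambda$, we can take $G=C/\sqrt\lambda$. Let $\widetilde w=\mu(\hat a)+w$. By \eqref{eq:pilot} and \eqref{eq:inv}, uniformly in $\alpha$,
\[
|K\widetilde w-\mu|\le C/n,\qquad \E_\alpha\{\widetilde w-\mu(\alpha)\}^2\le C/\lambda .
\]
Jensen's inequality gives $\|\widetilde w-K^*\mu\|^2\le C/\lambda$. Substitute $\widetilde w=K^*\mu+(\widetilde w-K^*\mu)$ in \eqref{eq:land} with $q=n$. Using also $s(1-s)^{n+1}\le1/n$ on $[0,1]$, we obtain
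\[
\|\mu-Kw^{(n)}\|\le C\{n^{-1}+(n\lambda)^{-1/2}\},\qquad \|w^{(n)}-\widetilde w\|\le C(n^{-1/2}+\lambda^{-1/2}).
\]
As $\lambda_n\to\infty$ and $\pi_0\in\mathcal P$, the difference $w^{(n)}(Y,X)-\mu(X,A)$ has mean $o(n^{-1/2})$ and second moment $o(1)$. This proves the expansion, and it shows that $\widehat\sigma^2-{\rm Var}(\mu(X,A))\xrightarrow{p}0$. The central limit theorem for the bounded variables $\mu(X_i,A_i)$ completes the proof.

\medskip\noindent
{\bf Part (b).} The criterion in \eqref{eq:check} is strictly convex and coercive in $w$, so $\check w$ is unique and measurable in $x$. By \eqref{eq:probitw}, the minimal value is bounded once $p_n\le\bar p$. Hence $|\E\check w-\mu_0|\le C/n$ and $\E|\check w|^{p_n}\le C$. In particular, ${\rm Var}(\check w)=O(1)$ and
\[
\E[\check w^2\mathbf 1\{|\check w|>n^{1/4}\}]\le Cn^{-(p_n-2)/4}=Ce^{-\sqrt{\log n}/4}\to0 .
\]
Moreover, ${\rm Var}(\check w)\ge{\rm Var}(\E[\check w\,|\,X,A])={\rm Var}(\mu(X,A))+o(1)$, which is bounded away from zero. The Lindeberg condition follows. The sample mean of $\check w^2\mathbf 1\{|\check w|\le n^{1/4}\}$ has variance $O(n^{-1/2})$, so $\widehat\sigma^2-{\rm Var}(\check w)\xrightarrow{p}0$. Slutsky's theorem gives the result. \qed

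\end{document}
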